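# Robust PCA without Low Rank: Exact Recovery of Locally Incoherent Unions of Subspaces in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to cluster grossly corrupted data exactly is to clean them first by robust principal component analysis. This requires the whole data matrix to have low rank, which fails once there are many subspaces. We show that the cleaning step is possible at full rank.

Let $n$ instances in $\mathbb R^d$ lie on polynomially many subspaces of dimension at most $d^c$, for a small absolute constant $c$, and let every sum of a few subspaces be incoherent. Each entry is independently replaced, with any constant probability below $1/2$, by an arbitrary value fixed in advance. For $n$ between a large polynomial in $d$ and $\exp(d^c)$, we recover all but an inverse-polynomial fraction of the instances in time linear in $n$. The recovery is exact for integer data. We assume nothing about the angles between the subspaces, their intersections, or the distribution of the instances.

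Every instance is recovered if each subspace holds enough instances in general position. For independent subspaces satisfying a robust connectivity condition, we also obtain exact clustering, even when the subspaces span $\mathbb R^d$.

## Introduction

In subspace clustering, the columns of $X\in\mathbb R^{d\times n}$ lie on $k$ unknown subspaces. Wang et al. (2014) treated the case in which *every* column has grossly corrupted entries. They clean the matrix by robust principal component analysis (RPCA) (Candès et al. 2011), select a few columns, cluster them, and classify the others. The method is exact and takes time linear in $n$.

Its weak point is the first step. RPCA sees only the sum of all the subspaces, so their *total* dimension must be well below $d$. Subspace clustering is most useful when each subspace is small but their sum is not. In that regime, cleaning seems to require the clusters, and clustering seems to require clean data.

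Existing analyses escape this circle by assuming well separated subspaces and well spread instances. We escape it without ever finding the clusters. We cover the data by small convex patches that may mix many subspaces, and we double the accuracy of the patches in each round.

The contributions are as follows.

- **Recovery at full rank.** Under a local incoherence assumption, and with polynomially many columns, we recover almost all columns of a worst-case union of subspaces from corrupted and missing entries (Theorem 2). The corruption probability may approach $1/2$, which is optimal.
- **Recovery of every column.** For integer data, a general position condition removes the exceptional columns (Theorem 3a). Any guarantee for noiseless subspace clustering then applies to the cleaned matrix.
- **Exact clustering.** For integer data on independent subspaces, a robust form of the second assumption of Wang et al. gives exact clustering with no bound on the total rank (Theorem 3b).

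To our knowledge, these are the first polynomial-time guarantees of this kind for subspaces of polynomial dimension with no condition on angles. The price is a small exponent. For randomly embedded data our bounds allow dimension $d^{1/130}$, so the result does not replace RPCA when the total rank is low.

We first fix the assumptions and review related work. We then describe the method and state its guarantees. The proofs are collected at the end.

## Notation and Assumptions

Each column $x_j$ of $X$ is assigned to one of the subspaces $\mathcal S_1,\dots,\mathcal S_k$ that contains it. Each subspace has dimension at most $r$. For a set $A$ of rows, $v_A$ is the restriction of $v$ to $A$.

On $\mathbb R^h$ we use the *normalized* quantities
$$\langle u,v\rangle=\tfrac1h\sum_i u_iv_i,\qquad \|v\|_2^2=\langle v,v\rangle,\qquad \|v\|_1=\tfrac1h\sum_i|v_i|,$$
together with the usual $\|v\|_\infty$. For a vector written in orthonormal coordinates, $|v|$ is its Euclidean length. We write $\operatorname{abs}(v)$ for the entrywise absolute value, and $[v]_\Delta$ for entrywise clipping to $[-\Delta,\Delta]$.

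Fix an integer $t\ge1$, and put
$$R=\lceil1300\,r^2k^{1/t}\rceil,\qquad m=R+1 .$$
A larger $t$ weakens the next assumption and increases the running time.

**Assumption 1 (Local Incoherence).** *For some $\kappa\ge1$, every vector $v$ in a sum of at most $m$ of the subspaces satisfies $\|v\|_\infty\le\kappa\|v\|_2$.*

Equivalently, each such sum has leverage scores at most $\kappa^2/d$. This is the usual incoherence of a column space, imposed on $m$ subspaces at a time. Nothing is required of the row space.

For example, let the columns of $Z$ lie on *any* $k$ subspaces of dimension at most $r$. Let $X=\Phi Z$, where $\Phi$ has $d$ rows of independent Gaussian or sign entries. Standard concentration bounds (Vershynin 2018) and a union bound give Assumption 1 with high probability, with
$$\kappa^2=O\big(m(r+\log k)+\log d\big), \tag{1}$$
provided this quantity is at most a small constant times $d$.

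**Assumption 2 (Gross Corruption).** *An arbitrary matrix $E$, which may depend on $X$, is fixed. Independent variables $\omega_{ij}\in\{1,0,-1\}$ with $\mathbb E\,\omega_{ij}\ge2\gamma>0$ are then drawn. We observe $y_{ij}=x_{ij}$ if $\omega_{ij}=1$ and $y_{ij}=e_{ij}$ if $\omega_{ij}=-1$. The entry is missing if $\omega_{ij}=0$.*

With no missing entries, this says that each entry is corrupted with probability at most $1/2-\gamma$. It includes the Bernoulli model of RPCA with fixed values and random support. The probabilities may differ between entries and are unknown.

For one column and a set of $h$ rows, define the loss
$$L(z)=\frac1h\sum_{i\text{ observed}}|y_i-z_i| .$$
If every $z_i'$ lies between $z_i$ and $x_i$, then checking the three values of $\omega_i$ gives
$$L(z)-L(z')\ge\langle\omega,\operatorname{abs}(z-z')\rangle. \tag{2}$$

The algorithm is given the bounds $r,k,\kappa,\gamma$. We count real arithmetic operations. Linear programs, convex quadratic programs and symmetric eigendecompositions are treated as exact polynomial-time primitives.

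## Related Work

### Robust Principal Component Analysis

Candès et al. (2011) recover an incoherent low-rank matrix from a constant fraction of randomly placed errors. Chen et al. (2013) give sharper guarantees with both errors and erasures. Kong, Qiao, and Sen (2023) study Gaussian data on one subspace with corrupted coordinates in every sample. These results concern a single low-dimensional subspace, and Theorem 3 of Wang et al. (2014) inherits that restriction.

### Unions of Subspaces

The closest exact result at high rank is that of Eriksson, Balzano, and Nowak (2011). It treats missing entries, under conditions on the arrangement of the subspaces and the distribution of the columns.

Sparse subspace clustering has been analyzed for noisy and incomplete data (Soltanolkotabi, Elhamifar, and Candès 2014; Elhamifar, Soltanolkotabi, and Sastry 2014; Charles, Jalali, and Willett 2017). These guarantees depend on separation and on the size of the noise, and they do not restore the entries exactly. Bian and Krim (2014) propose a nonconvex program for separating a union of subspaces from sparse errors. We know of no polynomial-time guarantee for it.

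### Tools

Our whitening step is a regularized version of Tyler's estimator (Tyler 1987) and Forster's transform (Forster 2002). Hardt and Moitra (2013) connected that transform to subspace recovery. Diakonikolas, Park, and Tzamos (2021) combined it with $\ell_1$ regression to handle corrupted labels, and our regression step follows their idea.

The trade-off between dimension and time in Theorem 1 resembles the one that Bhaskara et al. (2019) obtain for smoothed data. Gao et al. (2025) also relax the output dimension in worst-case subspace recovery.

We also use neighborhoods defined by inner products (Heckel and Bölcskei 2015), fully corrective greedy steps (Shalev-Shwartz, Srebro, and Zhang 2010), bases of maximum volume (Awerbuch and Kleinberg 2004), and fresh samples in each round (Jain, Netrapalli, and Sanghavi 2013).

## Methodology

We scale the data so that $\|x_j\|_\infty\le1$. The aim is accuracy $2^{-b}$ on all but $\zeta n$ columns.

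A *patch* on a set $A$ of rows is a set $\{Gc:\|c\|_\infty\le1\}$, where $G$ has rows indexed by $A$ and at most $R$ columns. We use two properties of a list of patches.

- The list is *$\eta$-faithful* if every point of every patch is within $\ell_\infty$ distance $\eta$ of $w_A$, for some $w$ in a sum of at most $R$ of the subspaces.
- The list *$\eta$-covers* $x$ if $x_A$ is within $\ell_\infty$ distance $\eta$ of one of its patches.

Each round of Algorithm 1 turns a list of accuracy $\eta$ on one half of the rows into a list of accuracy $\eta/2$ on the other half. The parameters are
$$K=2\kappa,\qquad \Lambda=\frac{700KR^{5/2}}{\gamma},\qquad \epsilon=\frac{\gamma^3}{1152\Lambda^2K^4},\qquad \theta=\frac{\epsilon^2}{4R},$$
$$\Delta=\frac{6K^2\eta}{\gamma},\qquad \beta=\frac{\eta}{2\Lambda},\qquad \ell=b+\lceil\log_2d\rceil+2,\qquad \zeta'=\frac{\zeta}{1000\ell}.$$
The sample sizes $N_1,N_2$ do not depend on $n$. They are chosen in the proof of Theorem 2.

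**Algorithm 1: Recovery in Linear Time**

1. Assign each row to $A$ or $B$ by a fair coin. Set $\eta=1$, and let $\mathcal L$ consist of the patch $\{0\}$ on $A$.
2. Repeat $\ell$ times:
   - **Dictionary.** Train a dictionary on $N_1$ random columns. Together with $\mathcal L$ and $\eta$, it defines a *refiner* for the rows $A$.
   - **Refinement.** Apply the refiner to $N_2$ new random columns. Put its outputs, divided by $\beta$, in a pool.
   - **Selection and regression.** While the pool has at least $\zeta'N_2$ members, select a group by Theorem 1, fit a patch to it on the rows $B$, and remove the core of the group from the pool.
   - Replace $\mathcal L$ by the new patches, halve $\eta$, and exchange $A$ and $B$.
3. Apply the last two refiners to every column, one on each half of the rows.

### Refinement

Fitting a patch gives a rough estimate $\hat x$ of a column. The error $x_A-\hat x$ lies in one of polynomially many low-dimensional subspaces. We do not know these subspaces, but gradients saved from earlier columns supply descent directions for them.

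A *dictionary* $\mathcal D$ is a finite set of vectors in $[-1,1]^A$. Let $H$ be the Huber function, equal to $s^2/(2\epsilon)$ for $|s|\le\epsilon$ and to $|s|-\epsilon/2$ otherwise.

**Algorithm 2: Refinement with One Patch**

1. Let $\hat x$ minimize $L$ over the patch. On the observed rows, put $\tilde y=[y_A-\hat x]_\Delta/\Delta$. Define $f(p)=\frac1{|A|}\sum_{i\text{ observed}}H(\tilde y_i-p_i)$.
2. Start with the subspace $V'=\{0\}$.
3. Let $p$ minimize $f$ over $V'$. Put $g_i=H'(\tilde y_i-p_i)$ on the observed rows and $g_i=0$ elsewhere.
4. If some $u\in\mathcal D$ has $|\langle g,u\rangle|\ge\theta$, enlarge $V'$ by $u$ and return to Step 3.
5. Put $z=\hat x+\Delta[p]_1$. Accept $z$ if $L(\hat x)-L(z)\le2\eta$.

The refiner runs Algorithm 2 on every patch and outputs the first accepted vector, if there is one. Step 5 rejects when the loss improves *too much*, because this shows that the patch was far from the column.

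To train the dictionary, start with the empty set and process the $N_1$ columns in order. For each column, run Algorithm 2 on all patches, and then add all the final gradients $g$ to the dictionary. Return the dictionary as it stood just before a uniformly random one of these columns.

### Data Selection

The refined vectors are more accurate than the patches, but they no longer lie on a short list of patches. Selection restores this structure. Put $\alpha=1/\big(k(18r)^t\big)$.

**Theorem 1.** *Let $N$ points of a Euclidean space each lie within distance $1$ of a union of $k$ unknown subspaces of dimension at most $r$. One can find a subspace $F$ of dimension at most $R$, and a group $J$ of at least $\alpha N$ of the points, all within distance $4$ of $F$. The time is $N^t$ times a polynomial in $N$, in the ambient dimension, and in the logarithms of $R$ and of the largest length.*

### Regression

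Refinement controls only the average error of a column. Regression turns this into a bound on every entry. Throughout this step, all data are measured in units of $\beta$.

For $j\in J$, let $p_j$ be the projection of the refined vector onto $F$, written in an orthonormal basis of $F$. Whiten these vectors by Lemma 5 with $D=8R$, obtaining a matrix $\Sigma$. For each row $i\in B$, solve
$$\hat w_i\in\operatorname*{argmin}_{\|w\|_\infty\le6KR}\ \sum_{j\in J,\ y_{ij}\text{ observed}}\frac{|y_{ij}-w^Tp_j|}{\sqrt{1+p_j^T\Sigma^{-1}p_j}}. \tag{3}$$

The matrix $G$ of the new patch has rows $\hat w_i^T\Sigma^{1/2}$, rounded to multiples of $1/R$. The *core* of $J$ consists of the indices with $p_j^T\Sigma^{-1}p_j\le1$.

The group was selected using only the rows $A$. It is therefore independent of the corruption on $B$.

## Theoretical Analysis

Below, $C$ is a sufficiently large absolute constant. Both theorems require
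$$d\ \ge\ (C\kappa m/\gamma)^{36}\log n. \tag{4}$$

For instance, suppose that (1) holds, $\gamma$ is constant, $r\le d^{1/130}$, and $k\le d^{a}$ for a constant $a$. If $t$ is a large enough constant and $d$ is large, then (4) holds for every $n\le\exp(d^{1/130})$. The matrix $X$ may have rank $d$.

### Recovery for Arbitrary Data

**Theorem 2 (Robust PCA without Low Rank).** *Let Assumptions 1 and 2 and condition (4) hold. Let $b\ge1$ be an integer, $0<\zeta<1$, and $n\ge(dkb/\zeta)^{Ct}$.*

*If the entries of $X$ lie in $[-1,1]$, then with probability at least $0.95$, Algorithm 1 recovers all but $\zeta n$ columns with entrywise error at most $2^{-b}$. If the entries are integers of magnitude at most $2^b$, then rescaling and rounding recovers all but $\zeta n$ columns exactly, with the same probability. The time is*
$$n\,(dkb/\zeta)^{O(t)}+(dkb/\zeta)^{O(t^2)}.$$

Two features of the theorem are unavoidable. At corruption probability $1/2$, any two matrices can produce the same observations, each serving as the other's matrix $E$. Also, some columns must be given up, since a column that is alone on its subspace cannot be repaired from the others.

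The theorem applies even where finding the subspaces is NP-hard. Covering planar points by $k$ lines is NP-hard (Megiddo and Tamir 1982). Writing the points in homogeneous coordinates and repeating the rows and columns polynomially many times gives an instance of Theorem 2 with $r=2$ and $\kappa^2=3$.

### Exact Recovery and Clustering of All Instances

**Theorem 3 (Exact Recovery and Clustering).** *Let Assumptions 1 and 2 and condition (4) hold. Let the columns of $X$ be nonzero, with integer entries of magnitude at most $2^b$. Let $0<\sigma<1$ be given, with $n\ge(dkb/\sigma)^{C't^2}$ for a large absolute constant $C'$. Suppose that one of the following holds.*

*(a) At least $\sigma n$ columns are assigned to each $\mathcal S_a$, and any $\dim\mathcal S_a$ of them are linearly independent.*

*(b) The sum of the subspaces is direct. Moreover, whenever $U,W$ are proper subspaces of some $\mathcal S_a$ with $U\cap W=\{0\}$, at least $\sigma n$ columns lie in $\mathcal S_a\setminus(U\cup W)$.*

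*Then, with probability at least $0.9$, one can recover the whole matrix $X$ exactly. In case (b), one also recovers all subspaces and all labels. For fixed $t$, the time is $n\cdot\operatorname{poly}(d,k,b,1/\sigma)$.*

Replacing "$\sigma n$ columns" by "one column" in (b) gives the two assumptions of Wang et al. (2014). Case (b) thus extends their noisy guarantee to total rank $d$, at the cost of (4), a larger $n$, and this robust form of their second assumption.

## Conclusions

For exact recovery from randomly placed gross errors, low total rank can be replaced by a union of small, locally incoherent subspaces. The recovery does not need the clusters, and its cost is linear in the number of instances.

The result is theoretical, and we report no experiments. The exponent in (4) is large and has not been optimized. We do not treat dense noise, outlying columns, or corrupted values chosen after their positions are known. It remains open whether subspaces of dimension close to $d$ can be handled in this generality.

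## Proof of Theorems

### Key Lemmas

**Lemma 4 (Noise).** *Let $\omega\in[-1,1]^h$ have independent entries with means at least $2\gamma$. Fix subspaces $V,V'\subseteq\mathbb R^h$ of dimension at most $q$, and a number $\nu>0$. Except with probability $(h+1)^{2q+2}e^{-2\gamma\nu h}$, the following holds for all $v\in V$, $v'\in V'$ and $s>0$. The vector $u=\operatorname{abs}([v]_s-[v']_s)$ satisfies*
$$\langle\omega,u\rangle\ge\gamma\|u\|_1-2\nu s. \tag{5}$$

*Proof.* For a fixed nonempty set $Q$ of coordinates, Hoeffding's inequality gives
$$\Pr\Big[\sum_{i\in Q}\omega_i<\gamma|Q|-\nu h\Big]\le\exp\Big(-\frac{(\gamma|Q|+\nu h)^2}{2|Q|}\Big)\le e^{-2\gamma\nu h}.$$
The sets $\{i:v_i>\tau\}$, with $v\in V$ and $\tau\in\mathbb R$, form a class of VC dimension at most $q+1$. By Sauer's lemma there are at most $(h+1)^{q+1}$ of them, and likewise for $V'$.

Take a union bound over the symmetric differences $Q_\tau=\{v>\tau\}\triangle\{v'>\tau\}$. Since $u_i=\int_{-s}^s\mathbf 1[i\in Q_\tau]\,d\tau$, integration gives (5). □

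**Lemma 5 (Whitening).** *Given $v_1,\dots,v_N\in\mathbb R^q$ and $D\ge1$, put $\Gamma=1+D\max_j|v_j|^2$. In at most $1+q\log_2\Gamma$ iterations, one can compute $\Sigma$ with $I\preceq\Sigma\preceq\Gamma I$ such that the vectors*
$$u_j=\frac{\Sigma^{-1/2}v_j}{\sqrt{1+v_j^T\Sigma^{-1}v_j}}$$
*satisfy $|u_j|\le1$ and*
$$I-\Sigma^{-1}\ \preceq\ D\operatorname*{avg}_j u_ju_j^T\ \preceq\ 2I. \tag{6}$$

*Proof.* Starting from $I$, iterate the map
$$\Sigma\mapsto\Sigma'=I+D\operatorname*{avg}_j\frac{v_jv_j^T}{1+v_j^T\Sigma^{-1}v_j}.$$
The map preserves the semidefinite order, so the iterates increase. They are bounded by $\Gamma I$.

Stop when $\Sigma'\preceq2\Sigma$. Every earlier step at least doubles the determinant, which bounds the number of steps. At the end, the matrix
$$\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=\Sigma^{-1}+D\operatorname*{avg}_ju_ju_j^T$$
lies between $I$ and $2I$. □

**Lemma 6 (Splitting the Rows).** *Under the hypotheses of Theorem 2, the following holds with probability at least $0.99$. Both $A$ and $B$ have at least $d/4$ rows, and every $v$ in a sum of at most $m$ subspaces satisfies*
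$$\|v\|_\infty\le K\|v_A\|_2,\qquad \|v\|_\infty\le K^2\|v_A\|_1, \tag{7}$$
*together with the same inequalities for $B$.*

*Proof.* Fix one of the at most $k^m$ sums. Let $o_i$ be the rows of a matrix whose columns form a basis of it, orthonormal for the unnormalized inner product. Then $\sum_io_io_i^T=I$ and $|o_i|^2\le\kappa^2/d$.

The matrix Chernoff bound (Tropp 2012) gives $\sum_{i\in A}o_io_i^T\succeq I/4$, except with probability $d\,e^{-d/(16\kappa^2)}$. By (4) and $k,d\le n$, we may take a union bound over all sums and both halves. Hoeffding's inequality handles the sizes of the halves.

It follows that $\|v\|_2\le2\|v_A\|_2$, which gives the first inequality. The second follows from $\|v_A\|_2^2\le\|v\|_\infty\|v_A\|_1$. □

From now on we condition on Lemma 6. Consider a run of Algorithm 2 on a column assigned to $\mathcal S_a$ and a patch with matrix $G$. Put
$$V=(\mathcal S_a)_A+\operatorname{range}(G),\qquad\dim V\le2R.$$
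We say that the run *stalls* if its final gradient has $\|P_Vg\|_2>\epsilon$, where $P_V$ is the orthogonal projection.

**Lemma 7 (Refinement).** *Under the hypotheses of Theorem 2, fix a column $x$, an $\eta$-faithful list, and a dictionary. Suppose that the list and the dictionary have fewer than $n$ members each. Except with probability $1/n$ over the corruption of $x$, either some run stalls or both of the following hold.*

1. *Every accepted vector $z$ has $\|z-x_A\|_2\le\beta$.*
2. *If the list $\eta$-covers $x$, then some vector is accepted.*

*Proof.* **Number of steps.** Since $H'$ is $1/\epsilon$-Lipschitz, every $u\in\mathcal D$ satisfies
$$f(p+su)\le f(p)-s\langle g,u\rangle+s^2/(2\epsilon).$$
Each enlargement of $V'$ therefore lowers the minimum of $f$ by at least $\epsilon\theta^2/2$. As $f\ge0$ and $f(0)\le1$, there are at most $T=\lceil2/(\epsilon\theta^2)\rceil$ enlargements.

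**The good event.** Apply Lemma 4 with $\nu=\epsilon$ and $q=T\ge2R$. We do so for the space $V$ of every patch and for every $V'$ spanned by at most $T$ dictionary vectors. The total failure probability is at most $n^{3T+3}e^{-\gamma\epsilon d/2}$. Our parameters give
$$T/(\gamma\epsilon)=O(K^{36}R^{32}\gamma^{-31}),$$
so (4) makes this probability at most $1/n$. Assume that (5) holds for all these pairs, and consider a run that does not stall. Note that $\epsilon\le\gamma/(24K^2)$, so $\epsilon\Delta\le\eta/4$. Also $\gamma\le1/2$.

**Near optimality.** Since $p$ minimizes $f$ on a subspace, $\langle g,p\rangle=0$. For $v'\in V$ with $\|v'\|_\infty\le\Delta$, convexity gives
$$f(v'/\Delta)\ge f(p)-\langle g,v'/\Delta\rangle\ge f(p)-\epsilon.$$
We now pass from $f$ to $L$ using three facts. First, $|s|-\epsilon/2\le H(s)\le|s|$. Second, clipping $p$ does not increase any $|\tilde y_i-p_i|$. Third, on the box $\hat x+[-\Delta,\Delta]^A$, clipping the observations changes $L$ only by a constant. Hence
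$$L(z)\le L(\hat x+v')+2\epsilon\Delta\qquad\text{for all }v'\in V\text{ with }\|v'\|_\infty\le\Delta. \tag{8}$$

Put $v=x_A-\hat x\in V$. By faithfulness, $v$ is within $\ell_\infty$ distance $\eta$ of the restriction of a vector in a sum of at most $m$ subspaces. Thus (7) gives
$$\|v\|_1\ge\|v\|_\infty/K^2-2\eta. \tag{9}$$

**A distant fit is rejected.** Suppose that $\|v\|_\infty>\Delta$, and put $v'=\Delta v/\|v\|_\infty$. By (9), $\|v'\|_1\ge\Delta/K^2-2\eta$. By (2) and (5),
$$L(\hat x)-L(\hat x+v')\ge\gamma\Delta/K^2-2\gamma\eta-2\epsilon\Delta\ge4.5\,\eta .$$
Now (8) gives $L(\hat x)-L(z)\ge4\eta$, so $z$ is rejected.

**A close fit is refined.** Suppose that $\|v\|_\infty\le\Delta$. Then $z-x_A=[\Delta p]_\Delta-[v]_\Delta$. By (2), (5) and (8),
$$\gamma\|z-x_A\|_1-2\epsilon\Delta\ \le\ L(z)-L(x_A)\ \le\ 2\epsilon\Delta. \tag{10}$$
Since $\|z-x_A\|_\infty\le2\Delta$, we obtain $\|z-x_A\|_2^2\le8\epsilon\Delta^2/\gamma=\beta^2$. This proves the first claim.

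**A covering patch is accepted.** If the patch is within $\eta$ of $x_A$, then $L(\hat x)\le L(x_A)+\eta$. By (2), (5) and (9),
$$\eta\ge(\gamma/K^2-2\epsilon)\|v\|_\infty-2\gamma\eta .$$
This forces $\|v\|_\infty\le\Delta$. Then (10) gives $L(\hat x)-L(z)\le\eta+2\epsilon\Delta\le2\eta$. □

A *fresh instance* is a uniformly random column of $X$ with newly drawn corruption.

**Lemma 8 (Dictionary).** *Fix a list of at most $M$ patches, and train the dictionary on $N_1$ independent fresh instances. Let $\pi$ be the probability that some run stalls on a further fresh instance, given the returned dictionary. Then*
$$\mathbb E\,\pi\le\frac{4kMR}{\epsilon^2N_1}.$$

*Proof.* Fix a subspace $\mathcal S_a$ and a patch, and hence $V$. Let $g_1,\dots,g_s$ be the final gradients of the stalled training runs for this pair. Each has norm at most $1$. Each was in the dictionary when the later ones were produced, so their pairwise inner products are below $\theta$ in magnitude.

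Their Gram matrix therefore has operator norm at most $1+s\theta$. It follows that
$$s\epsilon^2\le\sum_i\|P_Vg_i\|_2^2\le2R(1+s\theta)=2R+s\epsilon^2/2 ,$$
so $s\le4R/\epsilon^2$.

Thus at most $4kMR/\epsilon^2$ training instances have a stalled run. Each instance is independent of the dictionary that precedes it, so the expected number of such instances equals $N_1\,\mathbb E\pi$. □

**Lemma 9 (Regression).** *Work in units of $\beta$. Fix a subspace $F\subseteq\mathbb R^A$ of dimension at most $R$, columns $x_j$ for $j\in J$, and vectors $p_j\in F$ with $\|(x_j)_A-p_j\|_2\le5$.*

*The core contains at least half of $J$. Except with probability*
$$d\,(|J|+1)^{2R+2}e^{-\gamma^2|J|/(32R)}$$
*over independent corruption on the rows $B$, the fitted patch is $\Lambda$-faithful and $\Lambda$-covers every column in the core.*

*Proof.* Taking the trace in (6) gives $\operatorname{avg}_j|u_j|^2\le1/4$. The core is the set where $|u_j|^2\le1/2$, so it contains at least half of $J$.

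**A good linear map exists.** Let $e_1,\dots,e_q$ be the orthonormal basis of $F$. Among all the vectors $p_j$ and $e_s$, choose a basis of $F$ of maximum volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in the chosen basis.

Define a linear map $W:F\to\mathbb R^d$ by sending each chosen $p_j$ to $x_j$ and each chosen $e_s$ to $0$. Its range lies in a sum of at most $R$ subspaces.

Every chosen vector $p$ has $\|(Wp)_A-p\|_2\le5$. So the same quantity is at most $5R$ for every $p_j$ and every $e_s$. Applying (7) to $x_j-Wp_j$ and to $We_s$ gives
$$\|x_j-Wp_j\|_\infty\le10KR,\qquad\|We_s\|_\infty\le6KR. \tag{11}$$
In particular, each row $w_i$ of $W$ is feasible in (3).

**Regression finds it approximately.** Fix $i\in B$, and put $\phi=\Sigma^{1/2}(\hat w_i-w_i)$. Compare the objective (3) at $\hat w_i$ and at $w_i$. By (11), a clean entry contributes at least $|\phi^Tu_j|-20KR$ to the difference. A corrupted entry contributes at least $-|\phi^Tu_j|$. Optimality of $\hat w_i$ therefore gives
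$$\operatorname*{avg}_j\omega_{ij}|\phi^Tu_j|\le20KR.$$

Apply Lemma 4 on the coordinates $J$, with $V$ the space of all vectors $(\psi^Tu_j)_{j\in J}$, with $V'=\{0\}$, and with $\nu=\gamma/(64R)$. A union bound over the rows gives the stated probability. Taking $s=|\phi|$ in (5), we obtain
$$\gamma\operatorname*{avg}_j|\phi^Tu_j|-\frac{\gamma|\phi|}{32R}\le20KR. \tag{12}$$

If $|\phi|^2\le2|\hat w_i-w_i|^2$, then the constraint in (3) gives $|\phi|\le17KR^{3/2}$. Otherwise, (6) gives
$$\operatorname*{avg}_j|\phi^Tu_j|\ge\frac{\operatorname{avg}_j(\phi^Tu_j)^2}{|\phi|}\ge\frac{|\phi|^2-|\hat w_i-w_i|^2}{8R|\phi|}\ge\frac{|\phi|}{16R},$$
and we apply (12). In both cases, $|\phi|\le640KR^2/\gamma$.

Including the rounding, every $c$ with $\|c\|_\infty\le1$ satisfies
$$\|Gc-(W\Sigma^{1/2}c)_B\|_\infty\le640KR^{5/2}/\gamma+1 .$$
This proves faithfulness. For a core column, take $c=\Sigma^{-1/2}p_j$ and add the first bound in (11). The total is at most $\Lambda$. □

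### Proof of Theorem 1

*Proof.* Build a tree of depth $t-1$ whose nodes are sets of points, with the whole set at the root. At a nonempty node $P$, apply Lemma 5 with $D=R/2$.

Let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $2$. By (6), $\operatorname{tr}(I-\Sigma^{-1})\le R/2$, so $\dim F\le R$. Call a point $v$ of $P$ *inside* if $v^T\Sigma^{-1}v\le8$. Inside points are within distance $4$ of $F$.

The children of $P$ are the sets
$$P_l=\Big\{j\in P:(u_j^Tu_l)^2\ge\frac1{18r}\Big\},\qquad l\in P.$$
By (6), $\operatorname{avg}_{j\in P}(u_j^Tu_l)^2\le4/R$. Hence
$$|P_l|\le72r|P|/R. \tag{13}$$
We return the largest set of inside points over all nodes, with its subspace $F$. The time bound follows from Lemma 5.

To bound the size of this set, fix a subspace $\mathcal S$ that is within distance $1$ of at least $N/k$ points. At a node $P$, let $Q$ consist of those of these points that belong to $P$. Suppose that at least half of $Q$ is not inside.

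Let $\Pi$ be the projection onto $\Sigma^{-1/2}\mathcal S$. Since $\Sigma^{-1/2}$ is a contraction, a point of $Q$ with $s=v_j^T\Sigma^{-1}v_j>8$ satisfies
$$|\Pi u_j|^2\ge\frac{s-1}{s+1}\ge\frac79 .$$
So the matrix $\Theta=\operatorname{avg}_{j\in Q}u_ju_j^T$ has $\operatorname{tr}(\Pi\Theta)\ge1/3$. By the Cauchy–Schwarz inequality,
$$\operatorname*{avg}_{j,l\in Q}(u_j^Tu_l)^2=\operatorname{tr}(\Theta^2)\ge\frac1{9r}.$$
Each term is at most $1$. Therefore some $l\in Q$ has $|Q\cap P_l|\ge|Q|/(18r)$.

By (13), moving to this child multiplies the share $|Q|/|P|$ by at least $R/(1296r^2)>k^{1/t}$. The share starts at $1/k$ or more and cannot exceed $1$, so $t$ consecutive such moves are impossible.

We thus reach a node of depth at most $t-1$ where at least half of $Q$ is inside. This gives at least $N/\big(2k(18r)^{t-1}\big)\ge\alpha N$ inside points. □

### Proof of Theorem 2

*Proof.* We first suppose that every sampled column is an independent fresh instance. Put
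$$\delta=\frac1{1000\ell},\qquad M=\Big\lceil\frac2{\alpha\zeta'}\Big\rceil,\qquad N_2=\big\lceil(dM\ell/\zeta')^{C_0}\big\rceil,$$
$$\xi=\frac{\delta}{N_2},\qquad N_1=\Big\lceil\frac{8kMR}{\epsilon^2\xi\delta}\Big\rceil,$$
where $C_0$ is a large absolute constant.

By (4), each of $\kappa$, $m$ and $1/\gamma$ is at most $d$. Hence $M$, $N_1$, $N_2$ and $1/\xi$ are all $(dkb/\zeta)^{O(t)}$. For large $C$ we have $MN_1<n$ and $1/n\le\xi/2$.

**One round.** Suppose that the current list has at most $M$ patches, is $\eta$-faithful, and $\eta$-covers a fraction at least $1-\tau$ of the columns. We claim that, except with probability $5\delta$, the next list has the same properties with $\eta/2$ and $\tau+3\zeta'$. Each of the following five steps fails with probability at most $\delta$.

1. By Lemma 8 and Markov's inequality, $\pi\le\xi/2$. Both conclusions of Lemma 7 then hold for a fresh instance, except with probability $\xi$.
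2. By a union bound, both conclusions hold for all $N_2$ instances of the round.
3. By Hoeffding's inequality, at least $(1-\tau-\zeta')N_2$ of these instances are covered. They all enter the pool.
4. Every member of the pool is within distance $1$ of its true restriction to $A$, in units of $\beta$. Theorem 1 therefore gives groups of size at least $\alpha\zeta'N_2$ that satisfy the hypothesis of Lemma 9. Each core removes at least $\alpha\zeta'N_2/2$ members, so there are at most $M$ groups.

   Condition on the past, on the sampled indices, and on their corruption on $A$. This fixes all groups and cores, and leaves the corruption on $B$ independent. By the choice of $N_2$, Lemma 9 holds for all groups at once. Since $\Lambda\beta=\eta/2$, the new list is $\eta/2$-faithful. It $\eta/2$-covers at least $(1-\tau-2\zeta')N_2$ sampled instances.
5. In units of $\beta$, the entries of a new matrix $G$ are multiples of $1/R$. They have $O(\ell)$ bits, by the constraint in (3), the bound on $\Sigma$ in Lemma 5, and $|p_j|\le1+1/\beta$. So the new list belongs to a fixed family of size $\exp(O(MdR\ell))$.

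   By Hoeffding's inequality and a union bound, every list in this family covers fractions of the sample and of all columns that differ by at most $\zeta'$.

This proves the claim.

**All rounds.** The initial list is $1$-faithful and $1$-covers every column. So, except with probability $5\ell\delta=0.005$, every list covers a fraction at least $1-3\ell\zeta'$ of the columns.

The last two refiners act on opposite halves of the rows, and both have $\eta\le2^{-b}/d$. An output with $\ell_2$ error at most $\beta$ then has entrywise error at most $\sqrt d\,\beta\le2^{-b}$.

A fresh instance is therefore decoded correctly except with probability $2(3\ell\zeta'+\xi)\le0.008\,\zeta$. By Markov's inequality, an independently corrupted copy of $X$ has at most $\zeta n/2$ incorrectly decoded columns, except with probability $0.016$.

**Sampling from the observed matrix.** Training draws $N=\ell(N_1+N_2)$ indices. By the lower bound on $n$, we have $N\le\zeta n/2$, and the indices are distinct except with probability $N^2/n\le0.01$.

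When they are distinct, the actual algorithm can be coupled with the idealized one. Give each sampled column the corruption of its fresh instance, and give every other column the corruption of the independent copy. We count all sampled columns as failures.

Together with Lemma 6, the total failure probability is below $0.05$.

**Time and exactness.** Selection costs $N_2^t$ times a polynomial, so training takes time $(dkb/\zeta)^{O(t^2)}$. Decoding one column takes time $(dkb/\zeta)^{O(t)}$. For integer data, divide by $2^b$, run the algorithm with $b+2$ in place of $b$, multiply back, and round. □

### Proof of Theorem 3

*Proof.* Draw $N_3=\lceil(dk/(\alpha\sigma))^{C_0}\rceil$ uniformly random indices. Independently, apply Theorem 2 with $\zeta=1/(100N_3)$, which the lower bound on $n$ permits. With probability at least $0.93$, the indices are distinct and all their columns are recovered exactly.

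From these clean columns we construct a family $\mathcal F$ of subspaces with two properties. Each member lies in a sum of at most $R$ of the $\mathcal S_a$, and each $\mathcal S_a$ lies in some member.

**Case (a).** Except with probability $0.01$, at least $\sigma N_3/2$ sampled columns are assigned to each subspace. Multiply the sample by $\Gamma=5d(d2^b)^R$. While at least $\sigma N_3/4$ columns remain, remove a group given by Theorem 1. This produces at most $4/(\alpha\sigma)$ groups. Let $\mathcal F$ consist of their spans.

Each group has rank at most $R$. Otherwise, it contains $R+1$ independent integer columns. The product of their singular values is at least $1$, and each is at most $d2^b$. So the smallest is at least $(d2^b)^{-R}$. But their distance from a subspace of dimension at most $R$ bounds it by $4d/\Gamma$, a contradiction. This gives the first property.

For each $a$, at least $\sigma N_3/4$ of its sampled columns are placed in groups. So one group holds at least $\alpha\sigma^2N_3/16\ge r$ of them. By general position, its span contains $\mathcal S_a$.

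**Case (b).** For fixed $a$, the sets $\mathcal S_a\setminus(U\cup W)$ form a class of VC dimension $O(r)$. By the $\varepsilon$-net theorem (Haussler and Welzl 1987), the sample meets every such set that contains at least $\sigma n$ columns. This holds for all $a$, except with probability $0.01$.

Hence the sampled columns in $\mathcal S_a$ span it, and they cannot be split into two nonempty parts whose spans meet only in $0$.

Now apply the data selection procedure of Wang et al. (2014). Choose a basis among the sampled columns, and join two basis columns whenever both occur in the expansion of a sampled column. Since the sum is direct, each expansion stays within one subspace. Two or more components within one subspace would give a forbidden split. The components therefore span exactly the subspaces $\mathcal S_a$, which we take as $\mathcal F$.

**Decoding.** Apply Lemma 4 on all $d$ rows, with $V'=\{0\}$ and $\nu=\gamma/(4\kappa^2)$. We do so for every column and every sum $V$ of at most $m$ subspaces. The total failure probability is at most
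$$n\,k^m(d+1)^{2mr+2}e^{-\gamma^2d/(2\kappa^2)},$$
which is below $0.01$ by (4).

Assumption 1 gives $\|v\|_1\ge\|v\|_\infty/\kappa^2$ on each such sum. By (2) and (5), every column $x_j$ and every nonzero $v$ in such a sum then satisfy
$$L(x_j+v)-L(x_j)\ge\gamma\|v\|_1-2\nu\|v\|_\infty\ge\frac{\gamma\|v\|_\infty}{2\kappa^2}>0 .$$
Thus $x_j$ is the unique minimizer of its loss over the union of the members of $\mathcal F$. It is found by one linear program per member.

In case (b), each nonzero column lies in exactly one subspace, which gives its label. The total failure probability is below $0.1$. For fixed $t$, the work per column is polynomial in $d,k,b,1/\sigma$ and does not depend on $n$. □
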